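# Optimal Security for Seldonian Safety Tests under Insertion Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ozisik and Thomas bounded how far an attacker can raise a Seldonian confidence bound by inserting $k$ trajectories among $n$ genuine ones. For importance sampling, their security constant exceeds $i^*k/(n+k)$, where the largest importance weight $i^*$ can be exponential in the horizon. We give a safety test with constant $k/(n+k)$ for all $k$ at once, and prove that no consistent confidence bound does asymptotically better. Given a budget $K\ge k$, the constant becomes zero. Guarding against an attack that does not occur then costs at most $K/n$ in certified performance, whatever the weights. The accuracy of the test is minimax optimal up to a universal factor, for every pair of policies and every actual attack size within the budget. We also prove that no test using only importance weights and returns has these guarantees.

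## 1 Introduction

A Seldonian *reinforcement learning* (RL) algorithm deploys a new policy only if a lower confidence bound on its performance clears a baseline [2, 3]. The bound is usually computed from logged data by *importance sampling* (IS), so one fabricated trajectory with a large weight can change the decision.

Ozisik and Thomas [1] introduced $\alpha$-security to measure this risk: $\alpha$ is an increase of the baseline that restores the safety guarantee under attack. Their main theorem gives such constants for two standard tests. Those constants typically exceed the whole range of the returns. Their algorithm Panacea lowers $\alpha$ by clipping the weights, which introduces a bias that more data does not remove when a fixed fraction of the data is fabricated.

In this paper, we show that the cost of security need not depend on the importance weights. First, we identify a barrier for existing tests. Any secure bound computed from weights and returns can be forced to certify nothing about a policy that always earns the largest return, even on clean data. Second, we prove lower bounds for arbitrary confidence bounds. Third, we construct a test, `Aegis`, that passes the barrier and meets the lower bounds. Theorem 3 is our main result, and Table 1 compares it with [1].

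**Table 1: Security constants for $k\ge1$ insertions among $n$ genuine trajectories.**

| Test | Security constant |
|---|---|
| Chernoff–Hoeffding with IS [1, Theorem 1] | more than $i^*k/(n+k)$ |
| Chernoff–Hoeffding with weighted IS [1, Theorem 1] | more than $k/(k+1)$ (quasi-security) |
| `Aegis`, with no knowledge of $k$ | $k/(n+k)$ |
| `Aegis`, with a budget $K\ge k$ | $0$ |
| Lower bound (Theorem 2) | $k/(n+k)$ minus the margin on clean data |

`Aegis` counts only evidence against the new policy, and insertions can only increase such a count. The difficulty is that failures may lie on trajectories too rare to appear in the data. We measure the probability of those trajectories from the actions that were available but not taken, using a statistic that also increases under insertion.

## 2 Background

We use the setting of [1]: an episodic *Markov decision process* (MDP) with finite state and action sets and horizon $\tau$. A trajectory $H$ has a return $G\in[0,1]$. We call its sequence of states and actions $(S_t,A_t)_{t<\tau}$ its *path*. The dataset $D$ consists of $n$ independent trajectories of a known behavior policy $\pi_b$, and $\pi_e$ is a fixed evaluation policy.

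We write $P_b,\mathbf E_b$ and $P_e,\mathbf E_e$ for probability and expectation under the two policies. Let
$$F(y)=P_e(G\le y),\qquad J=J(\pi_e)=\int_0^1(1-F(y))\,dy .$$

**Assumption 1 (Absolute continuity).** *If $\pi_b(s,a)=0$, then $\pi_e(s,a)=0$.*

The running importance weights are $W_0=1$ and $W_{t+1}=W_t\,\pi_e(S_t,A_t)/\pi_b(S_t,A_t)$. They form a martingale under $P_b$, and $W=W_\tau$ is the density $dP_e/dP_b$. Put
$$\overline W_t=\max_{u\le t}W_u,\qquad \overline W=\overline W_\tau,\qquad V=\mathbf E_bW^2 .$$
All weights are at most $i^*=(\max_{s,a}\pi_e(s,a)/\pi_b(s,a))^\tau$, where the maximum is over pairs with $\pi_b(s,a)>0$.

### 2.1 Safe Reinforcement Learning

A *bound* $L$ is a measurable real function of the dataset, which may also depend on the policies and on the confidence parameter $\delta\in(0,1)$. The *safety test* based on $L$ passes when $L(D)\ge J(\pi_b)$. As in the tests analyzed in [1], $J(\pi_b)$ enters only as this threshold. Throughout,
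$$\ell=\ln(10/\delta).$$

## 3 Related Work

We know of no published improvement of the constants in [1]. Lobo et al. [4] construct poisoning attacks on off-policy estimators, and Zhang et al. [5] study offline RL when data can be overwritten. Robust mean estimators and confidence sequences [6, 7], applied to $WG$ with a corruption budget $K$, have a corruption term of order $\sqrt{VK/n}$. Another natural defense deletes the $K$ largest weighted returns and applies a monotone bound such as Gaffke's [8]. Theorem 1 covers every secure bound built from weights and returns.

Without an attacker, Ma et al. [9] found the minimax risk of off-policy evaluation in bandits. Our sampling term is a high-confidence analogue of their rate. Our contribution concerns the attack terms. Horowitz and Manski [10] derived sharp population bounds on a mean under contamination, without a change of policy. These give the quantity $J_\varepsilon$ below. Luo and Gao [11] study how short an interval can be when the actual contamination is below the level guarded against. We ask that question for off-policy bounds.

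Several ingredients of our test are known:

- Bottou et al. [12] discard large weights and estimate the lost probability by one minus the mean retained weight. An attacker can lower that estimate by inserting trajectories.
- The Switch estimator [13] sums explicitly over high-ratio actions. Our estimate of the lost probability is a sequential form of that sum. Stopping a running ratio also appears in [14].
- Importance-weighted losses appear in [15], and the constraint $\mathbf E_bW=1$ is exploited in [16].
- Integrating a confidence band for a distribution function goes back to Anderson [17]. Off-policy bands are developed in [18, 19].

## 4 Problem Formulation

Datasets are multisets. An attack $m$ sees $D$ and the environment, and returns $D'=m(D,k)$, which is $D$ with $k$ trajectories inserted. These need only have returns in $[0,1]$ and actions allowed by $\pi_b$. Like the optimal attack of [1], they need not be possible in the true MDP. Attacks may be randomized, since a randomized attack is a mixture of deterministic ones.

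**Definition 1 ($\alpha$-security [1]).** *The test based on $L$ is $\alpha$-secure for $(n,k)$ if, whenever $J(\pi_e)<J(\pi_b)$, every attack satisfies*
$$\Pr\big(L(D')\ge J(\pi_b)+\alpha\big)<\delta .$$
*It is quasi-$\alpha$-secure if this probability is at most $\Pr(L(D)\ge J(\pi_b))$.*

A user sees only the total size $N=n+k$, and at best knows an upper bound $K$ on $k$.

**Definition 2 (Guarded bound).** *Let $K<N$. A bound is $K$-guarded at size $N$ over a class of environments if $\Pr(L(D')>J)\le\delta$ for every environment in the class, every $j\le K$, and every attack inserting $j$ trajectories among $N-j$ genuine ones.*

A test that never passes is secure, so security must be weighed against accuracy.

**Definition 3 (Margin).** *The margin of $L$ at $(n,k)$ over a class is the least $r\ge0$ such that $\Pr(L(D')<J-r)\le\delta$ for every environment in the class and every attack with $k$ insertions.*

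A policy that beats the baseline by the margin therefore passes with probability at least $1-\delta$, even if the attacker tries to block it.

For minimax statements, fix any transition function, initial distribution and pair of policies. Let $\mathcal E$ be the class in which the return is paid at the end of the episode and has an arbitrary law on $[0,1]$ given the path. Its members are ordinary MDPs when episodes have length $\tau$ and states record the history, as in a contextual bandit. Our upper bounds hold for all MDPs and all members of $\mathcal E$. Our lower bounds over $\mathcal E$ hold even if $L$ knows the dynamics.

The margins are expressed through two moduli. For $q\in\{1,2\}$, let
$$\omega_q(t)=\max\{\mathbf E_ef:\ f\text{ maps paths to }[0,1],\ \mathbf E_bf^q\le t\}.$$
The function $\omega_1$ is concave with $\omega_1(0)=0$, and hence subadditive. Since $f^2\le f$, and by Cauchy–Schwarz,
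$$\omega_1(t)\le\omega_2(t)\le\sqrt{Vt}. \tag{1}$$
Finally, for $\varepsilon\in[0,1)$, let
$$J_\varepsilon=\int_0^1\Big(1-\frac{F(y)}{1-\varepsilon}\Big)_+dy .$$
This is the mean return of $\pi_e$ after its best $\varepsilon$ fraction of outcomes is discarded. It does not involve $\pi_b$, and $J-\varepsilon\le J_\varepsilon\le J$.

## 5 Analysis of Existing and Arbitrary Algorithms

A better analysis cannot remove $i^*$ from the IS test of [1]. Inserting $k$ trajectories of weight $i^*$ and return 1 raises its bound to at least $i^*\big(k/N-\sqrt{\ln(1/\delta)/(2N)}\big)$, whatever the genuine data. We therefore ask what other tests can achieve. In this section, $\delta\le1/10$.

We use the fact that a binomial or Poisson variable with an integer mean is at most that mean with probability at least $1/2$ [20, 21].

**Lemma 1.** *Let $k\le K<N=n+k$ and $\varepsilon=(K-k)/n$. Suppose that $\Pr(L>\theta)\le\eta$ whenever the input consists of $j\le K$ fixed points and $N-j$ independent draws from a law $P_0$. Let $P_1=(1-\varepsilon)P_0+\varepsilon P'$ for some law $P'$. Then, on $k$ fixed points and $n$ independent draws from $P_1$,*
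$$\Pr(L\le\theta)\ge(1-\eta)/2 .$$

*Proof.* The number of draws from the component $P'$ is binomial with mean $K-k$, so it is at most $K-k$ with probability at least $1/2$. On that event, condition on those draws. The input then consists of at most $K$ fixed points and independent draws from $P_0$. $\square$

Call $L$ a *weight–return bound* if it uses the data only through the pairs $(W,G)$. This class contains both tests of [1], Panacea, and any clipping, trimming or betting procedure applied to those pairs.

**Theorem 1.** *Let $1\le K<n$ and $K/n\le\mu\le1$. There are two policies and an MDP, with three states, two actions and $\tau=1$, such that $J=\mu$, $V\le1+\mu^2n/K$, and the following holds. Every weight–return bound that is $K$-guarded at size $n$ over all MDPs on these states and actions satisfies, on $n$ genuine trajectories,*
$$\Pr(L(D)\le0)\ge2/5 .$$

*Proof.* Put $\varepsilon=K/n$. The policy $\pi_e$ always takes action $a$. In states $s_0,s_1,s_2$, the policy $\pi_b$ takes $a$ with probability $1$, $\varepsilon/\mu$ and $1/(10n)$, respectively.

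The MDP starts in $s_1$ with probability $\mu$ and otherwise in $s_0$. The return is 1 at $(s_1,a)$ and 0 elsewhere. Thus $J=\mu$ and $V=1-\mu+\mu^2/\varepsilon$. With probability $\varepsilon$, the pair $(W,G)$ equals $(\mu/\varepsilon,1)$. Otherwise it has the law $P_0$ that puts mass $\mu'=(\mu-\varepsilon)/(1-\varepsilon)$ on $(0,0)$ and the rest on $(1,0)$.

Consider a second MDP that starts in $s_2$ with probability $\mu'$, otherwise starts in $s_0$, and has all returns zero. Its law of $(W,G)$ is within total variation distance $1/(10n)$ of $P_0$. Since $L$ is guarded in this MDP, the hypothesis of Lemma 1 holds with $k=0$, $\theta=0$ and $\eta=\delta+1/10\le1/5$. $\square$

With $\mu=\sqrt{K/n}$, such bounds lose $\sqrt{K/n}$ on clean data although $V\le2$. With $\mu=1$, they lose everything. The construction needs only $i^*=10n$, a modest size for a quantity that grows exponentially with the horizon.

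The next theorem applies to bounds that read entire trajectories.

**Theorem 2.** *Fix any class $\mathcal E$, and let $N=n+k$.*

1. *Suppose $P_e$ and $P_b$ differ on paths. If the test based on $L$ is $\alpha$-secure over $\mathcal E$ for $(N-j,j)$ for every $j\le k$, and $L$ has margin $r_N$ at $(N,0)$, then*
$$\alpha\ge\frac{k}{n+k}-r_N .$$

*In the remaining parts, let $k\le K<N$ and $\varepsilon=(K-k)/n$, and let $L$ be $K$-guarded at size $N$ over $\mathcal E$.*

2. *For every distribution function $F$ on $[0,1]$, if the return has law $F$ independently of the path, then some attack with $k$ insertions gives $\Pr(L(D')\le J_\varepsilon)\ge(1-\delta)/2$.*

3. *The margin of $L$ at $(n,k)$ is at least*
$$\max\{\varepsilon,\ \omega_1(k/n),\ \omega_2(\ell/n)/5\}.$$

*Proof.* *Part 1.* For $\eta\in(0,1)$, let the return be Bernoulli with mean $\eta\mathbf 1\{W<1\}$. Then $J(\pi_e)<J(\pi_b)\le\eta$. For any $j\le k$ fixed insertions, security gives $\Pr(L\ge\alpha+\eta)<\delta$.

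The data law is within total variation distance $N\eta$ of the law in which all genuine returns are zero. Letting $\eta\downarrow0$ shows that $\Pr(L>\alpha)\le\delta$ under the latter law.

Now let returns be Bernoulli with mean $k/N$, independently of the path. Apply Lemma 1 with $N$ genuine draws, no fixed points and budget $k$. It gives $\Pr(L\le\alpha)\ge(1-\delta)/2>\delta$. Here $J=k/N$, so $r_N\ge k/N-\alpha$.

*Part 2.* The distribution function $F_\varepsilon=\min\{1,F/(1-\varepsilon)\}$ has mean $J_\varepsilon$, and $F=(1-\varepsilon)F_\varepsilon+\varepsilon\widetilde F$ for some distribution function $\widetilde F$. Apply Lemma 1 with $\theta=J_\varepsilon$ and $\eta=\delta$, taking for $P_0$ the trajectory law with path-independent returns drawn from $F_\varepsilon$.

*Part 3.* For Bernoulli returns with mean $\varepsilon$, we have $J=\varepsilon$ and $J_\varepsilon=0$. Part 2 gives the first term. The other two follow from standard two-point arguments.

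Let $f$ attain $\omega_1(k/n)$. Draw $n$ paths, and mark each independently with probability $f(\text{path})$. With probability at least $1/2$, at most $k$ are marked. Consider two environments and attacks:

- Marked paths have return 1 and the others have return 0. The attacker inserts a return-0 copy of each marked path.
- All returns are 0. The attacker draws the marks and inserts a return-1 copy of each marked path.

Both attackers pad to $k$ insertions with the same fixed trajectory, and use only padding if more than $k$ paths are marked. The two datasets agree with probability at least $1/2$. In the second environment, $\Pr(L>0)\le\delta$. Hence in the first, where $J=\omega_1(k/n)$, we have $\Pr(L\le0)\ge1/2-\delta>\delta$.

Finally, let $f$ attain $\omega_2(\ell/n)$. Compare Bernoulli returns with mean $1/2$ (environment 0) and mean $1/2+f/5$ (environment 1), with the same fixed insertions. Since $\mathrm{KL}(\mathrm{Ber}(1/2+x)\,\|\,\mathrm{Ber}(1/2))\le4x^2$, the divergence between the data laws is at most $4\ell/25$. The Bretagnolle–Huber inequality, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, gives
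$$\Pr\nolimits_1(L\le1/2)+\Pr\nolimits_0(L>1/2)\ge\tfrac12(\delta/10)^{4/25}>2\delta$$
for $\delta\le1/10$. The second probability is at most $\delta$, so the first exceeds $\delta$. In environment 1, $J=1/2+\omega_2(\ell/n)/5$. $\square$

## 6 Aegis: An Algorithm with Optimal Security

For each cap $c\in\mathcal C=\{1,2,4,\dots\}$, `Aegis` computes two numbers in $[0,c]$ from every trajectory:
$$X_c=W\,\mathbf 1\{\overline W\le c\},\qquad Y_c=\min\Big\{c,\ \sum_{t=0}^{\tau-1}z_t\Big\},$$
where
$$z_t=W_t\,\mathbf 1\{\overline W_t\le c\}\sum_a\pi_e(S_t,a)\,\mathbf 1\{W_t\,\pi_e(S_t,a)>c\,\pi_b(S_t,a)\}.$$

The first number is the weight, discarded if it ever crosses the cap. The second accumulates the weighted probability of actions that *would* have crossed the cap. It estimates the discarded probability $p_c=P_e(\overline W>c)$ without waiting for a rare action to be taken.

**Lemma 2.** *For every $c\ge1$, we have $p_c/2\le\mathbf E_bY_c\le p_c$ and $p_c\ge c\,P_b(\overline W>c)$.*

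*Proof.* Let $\sigma$ be the first index with $W_\sigma>c$, and let $\sigma=\infty$ if there is none. Let $\mathcal F_t$ be the history through $S_t$. Summing over the next action gives
$$z_t=\mathbf E_b[W_{t+1}\mathbf 1\{\sigma=t+1\}\mid\mathcal F_t].$$
Put $Z=\sum_tz_t$. By optional stopping,
$$\mathbf E_bZ=\mathbf E_b[W_\sigma\mathbf 1\{\sigma\le\tau\}]=\mathbf E_b[W\mathbf 1\{\sigma\le\tau\}]=p_c .$$
This proves $\mathbf E_bY_c\le p_c$ and, since $W_\sigma>c$, the last claim. Optional stopping also gives
$$\mathbf E_b\Big[\sum_{u\ge t}z_u\,\Big|\,\mathcal F_t\Big]=\mathbf E_b[W_\sigma\mathbf 1\{t<\sigma\le\tau\}\mid\mathcal F_t]\le W_t\mathbf 1\{\sigma>t\}\le c .$$
As in the classical energy inequality for increasing processes, $Z^2\le2\sum_tz_t\sum_{u\ge t}z_u$ now yields $\mathbf E_bZ^2\le2cp_c$. Since $\min\{c,Z\}\ge Z-Z^2/(4c)$, we get $\mathbf E_bY_c\ge p_c/2$. $\square$

For any dataset $D$, form the sums
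$$B_c(y)=\sum_{H\in D}X_c\mathbf 1\{G\le y\},\qquad Q_c=\sum_{H\in D}X_c^2,\qquad T_c=\sum_{H\in D}Y_c,$$
and define
$$U(y;D)=\min_{c\in\mathcal C}\Big\{B_c(y)+\sqrt{2\ell Q_c}+10(T_c+c\ell)\Big\}. \tag{2}$$
Every summand is nonnegative, and $|D|$ does not appear in (2). Therefore **inserting trajectories never decreases $U$**. Appendix A proves that $U$ is also an upper confidence band.

**Lemma 3.** *If $D$ consists of $n$ genuine trajectories, then with probability greater than $1-\delta$, we have $U(y;D)\ge nF(y)$ for all $y\in[0,1]$.*

Given a budget $K\ge0$, `Aegis` uses the bound
$$L_K(D)=\int_0^1\Big(1-\frac{U(y;D)}{|D|-K}\Big)_+dy, \tag{3}$$
with $L_K(D)=0$ if $|D|\le K$. It needs neither $k$, $i^*$, $V$ nor the dynamics. On $N$ trajectories, caps above $N$ do not affect (3), so it can be computed in $O(N\tau|\mathcal A|\log N)$ time, where $\mathcal A$ is the action set.

**Theorem 3 (Main theorem).** *Let $n\ge1$, $k,K\ge0$ and $\delta\in(0,1)$.*

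1. **Security.** *Put $\kappa=(k-K)_+$ and $\alpha=\kappa/(n+\kappa)$. For every dataset $D$ of size $n$ and every $D'=m(D,k)$,*
$$L_K(D')\le L_0(D)+\alpha\,(1-L_0(D)). \tag{4}$$
*For genuine data, $\Pr(L_0(D)>J)<\delta$. Hence the test based on $L_K$ is $\alpha$-secure. In particular, $L_0$ is both secure and quasi-secure with constant $k/(n+k)$ for every $k$. The bound $L_K$ is $K$-guarded, and its test is $0$-secure for $k\le K$.*

2. **Accuracy.** *Suppose $\varepsilon=(K-k)_+/n<1$, and put*
$$r=74\big(\omega_2(\ell/n)+\omega_1(k/n)\big).$$
*With probability greater than $1-\delta$, every attack with $k$ insertions leaves*
$$L_K(D')\ge\max\Big\{J-\varepsilon-r,\ \ J_\varepsilon-\frac r{1-\varepsilon}\Big\}. \tag{5}$$

*Proof.* *Security.* If $|D'|\le K$, then (4) is immediate. Otherwise $0<|D'|-K\le n+\kappa$ and $U(y;D')\ge U(y;D)$. Writing $u=U(y;D)$, the integrand of $L_K(D')$ is at most
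$$\Big(1-\frac u{n+\kappa}\Big)_+=\Big(\alpha+(1-\alpha)\Big(1-\frac un\Big)\Big)_+\le\alpha+(1-\alpha)\Big(1-\frac un\Big)_+ .$$
Integration gives (4). On the event of Lemma 3, $L_0(D)\le\int_0^1(1-F)=J$.

By (4), $L_K(D')\ge J(\pi_b)+\alpha$ implies $L_0(D)\ge J(\pi_b)$. When $J<J(\pi_b)$, this has probability less than $\delta$. For $K=0$, the same implication is quasi-security. For $k\le K$, (4) reads $L_K(D')\le L_0(D)$, so $L_K$ is guarded.

*Accuracy.* Let $b_\varepsilon=\inf\{y\in[0,1]:F(y)\ge1-\varepsilon\}$. Lemma 4 in Appendix B shows that, with probability greater than $1-\delta$, for all attacks and both $b\in\{b_\varepsilon,1\}$,
$$\frac1n\int_0^bU(y;D')\,dy\le\int_0^bF(y)\,dy+r. \tag{6}$$
We have $|D'|-K\ge n(1-\varepsilon)$. Restricting (3) to $[0,b_\varepsilon]$ and dropping the positive part gives
$$L_K(D')\ge\int_0^{b_\varepsilon}\Big(1-\frac{F(y)}{1-\varepsilon}\Big)dy-\frac r{1-\varepsilon}=J_\varepsilon-\frac r{1-\varepsilon}.$$
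Using instead $(1-x/(1-\varepsilon))_+\ge1-\varepsilon-x$ and $b=1$ gives $L_K(D')\ge J-\varepsilon-r$. $\square$

In particular, by (1), a user who guards against $K<n$ insertions and receives clean data obtains, with probability greater than $1-\delta$,
$$L_K(D)\ge J-\frac Kn-74\sqrt{\frac{V\ell}n}. \tag{7}$$

**Corollary 1.** *Let $\delta\le1/10$ and $k\le K<n+k$. For every class $\mathcal E$, the least margin at $(n,k)$ of a $K$-guarded bound is, up to universal constants,*
$$\frac{K-k}n+\omega_2\Big(\frac\ell n\Big)+\omega_1\Big(\frac kn\Big).$$
*The single bound $L_K$ attains this rate for all classes and all $k\le K$.*

*Proof.* The margin $\varepsilon+r$ in (5) is at most $1+5\cdot74+74=445$ times the lower bound in Theorem 2, part 3. $\square$

**Corollary 2.** *Let $\delta\le1/10$ be fixed, and take the MDPs of Theorem 1 with $\mu=1$ and $K=\lfloor\sqrt n\rfloor$. On clean data, $\Pr(L_K(D)\ge1-O(n^{-1/4}))>1-\delta$. Every $K$-guarded weight–return bound is at most $0$ with probability at least $2/5$.*

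*Proof.* Substitute $J=1$ and $V\le1+n/K$ into (7), and apply Theorem 1. $\square$

## 7 Discussion

The three terms of Corollary 1 are the costs of precaution, of sampling, and of an actual attempt to block a good policy. Only the last two depend on the weights.

Two quantities are sharp including their constants. By (7), the clean margin of $L_0$ tends to zero. By Theorem 2, part 1, no bound with that property improves on $k/(n+k)$ by more than $o(1)$. Likewise, when $K/n\to\varepsilon<1$ on clean data, `Aegis` certifies $J_\varepsilon-o(1)$. Part 2 shows that no larger limit can be promised from the return distribution, even with on-policy data.

The restriction to insertions, which is the attack model of [1], is necessary. Repeat the marking construction in Theorem 2 with $f$ attaining $\omega_1(K/n)$. An attacker who can *overwrite* $K$ trajectories can turn the zero-return data into the first environment's clean data with probability at least $1/2$. Guarding against that attacker therefore costs at least $\omega_1(K/n)$ even when no attack occurs.

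Our minimax statements concern the class $\mathcal E$. Known structure in the rewards may permit smaller margins. The constants 10 and 74 are not optimized, and we report no experiments.

## Broader Impact

These results allow a safety test to tolerate fabricated records at a cost that does not grow with the horizon. They require the correct action probabilities of both policies at every logged state. They do not protect against deleted or altered records, and they do not replace expert review of a high-risk deployment.

## A Proof of Lemma 3

**Reduction to a Poisson sample.** Fix $n$. Call a dataset of any size *bad* if $U(y;D)<nF(y)$ for some $y$. By monotonicity of $U$, every subset of a bad dataset is bad.

Draw an infinite sequence of genuine trajectories and an independent $\nu\sim\mathrm{Poisson}(n)$. If the first $n$ trajectories are bad and $\nu\le n$, then the first $\nu$ are bad. Since $\Pr(\nu\le n)\ge1/2$, it suffices to show that the first $\nu$ are bad with probability less than $\delta/2$.

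From now on, all sums run over this sample, which is a Poisson process with intensity $nP_b$. For a bounded $\xi\ge0$, put $\Delta(\xi)=n\mathbf E_b\xi-\sum\xi$. For $\lambda\ge0$, the exponential formula for Poisson processes gives
$$\mathbf Ee^{\lambda\Delta(\xi)}=\exp\big(n\mathbf E_b[e^{-\lambda\xi}-1+\lambda\xi]\big)\le\exp\big(\lambda^2n\mathbf E_b\xi^2/2\big). \tag{8}$$

**A reference cap.** Let $c_*$ be the least $c\in\mathcal C$ with $np_c\le8c\ell$. Since $p_c$ is nonincreasing, every $c=2^{-j}c_*\in\mathcal C$ with $j\ge1$ satisfies
$$np_c\ge np_{c_*/2}>4c_*\ell=2^{j+2}c\ell. \tag{9}$$
Write $v_c=\mathbf E_bX_c^2$ and $v=v_{c_*}$. For $c\le c_*$,
$$0\le v-v_c=\mathbf E_b[W^2\mathbf 1\{c<\overline W\le c_*\}]\le c_*p_c. \tag{10}$$
We establish three events. The first two hold almost surely if $v=0$.

**First event.** Let $M(c,y)=\Delta(W\mathbf 1\{\overline W\le c,\ G\le y\})$. Except with probability $e^{1-\ell}$,
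$$M(c,y)\le\sqrt{2nv\ell}\qquad\text{for all }c\le c_*\text{ in }\mathcal C\text{ and all }y. \tag{11}$$

To see this, recall that a Poisson process is independent on disjoint sets. For each $c$, the process $y\mapsto M(c,y)$ is therefore a right-continuous martingale for the filtration generated by the points with $G\le y$. Thus $\max_{c\le c_*}e^{\lambda M(c,y)}$ is a submartingale in $y$. Doob's maximal inequality gives
$$\Pr\Big(\sup_y\max_{c\le c_*}M(c,y)>x\Big)\le e^{-\lambda x}\,\mathbf E\max_{c\le c_*}e^{\lambda M(c,1)}.$$

Likewise, $c\mapsto M(c,1)$ is a martingale for the filtration generated by the points with $\overline W\le c$. For $q>1$, Doob's $L^q$ inequality, applied to $e^{\lambda M(c,1)/q}$, bounds the last expectation by
$$\Big(\frac q{q-1}\Big)^q\,\mathbf Ee^{\lambda M(c_*,1)}.$$
Let $q\to\infty$ and use (8). The probability is then at most $\exp(1-\lambda x+\lambda^2nv/2)$. Taking $x=\sqrt{2nv\ell}$ and $\lambda=x/(nv)$ proves (11).

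**Second event.** The process $c\mapsto\Delta(X_c^2)=nv_c-Q_c$ is also a martingale, and $\mathbf E_bX_{c_*}^4\le c_*^2v$. By Doob's maximal inequality and (8), except with probability $e^{-\ell}$,
$$nv_c-Q_c\le c_*\sqrt{2nv\ell}\qquad\text{for all }c\le c_*\text{ in }\mathcal C. \tag{12}$$

**Third event.** On $[0,1]$ we have $1-e^{-x}\ge(1-e^{-1})x$. Lemma 2 therefore gives
$$\mathbf Ee^{-T_c/c}=\exp\big(-n\mathbf E_b[1-e^{-Y_c/c}]\big)\le\exp(-0.3\,np_c/c).$$
For $c=2^{-j}c_*$ with $j\ge1$, Markov's inequality shows that $T_c\ge0.3\,np_c-jc\ell$ except with probability $e^{-j\ell}$. By (9),
$$(j-1)c\ell\le(j-1)2^{-j-2}np_c\le np_c/16 .$$
Hence, except with probability $\sum_{j\ge1}e^{-j\ell}\le\frac{10}9e^{-\ell}$,
$$10(T_c+c\ell)\ge2.375\,np_c\qquad\text{for all }c<c_*\text{ in }\mathcal C. \tag{13}$$

The total failure probability is at most $(e+1+10/9)e^{-\ell}<5e^{-\ell}=\delta/2$.

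**Conclusion.** Suppose (11)–(13) hold, and let $c\le c_*$. By (12),
$$nv\le Q_c+n(v-v_c)+c_*\sqrt{2\ell}\,\sqrt{nv}.$$
For nonnegative numbers, $x^2\le a+bx$ implies $x\le\sqrt a+b$. Therefore
$$\sqrt{2nv\ell}\le\sqrt{2\ell Q_c}+\sqrt{2\ell n(v-v_c)}+2c_*\ell .$$
A change of measure gives $F(y)\le\mathbf E_b[X_c\mathbf 1\{G\le y\}]+p_c$. Combining these facts with (11),
$$nF(y)\le B_c(y)+\sqrt{2\ell Q_c}+\Big[np_c+\sqrt{2\ell n(v-v_c)}+2c_*\ell\Big].$$

There are three cases.

- If $c<c_*$, then (9) and (10) bound the bracket by $(1+1/\sqrt2+1/2)\,np_c$. By (13), this is at most $10(T_c+c\ell)$.
- If $c=c_*$, the bracket is at most $10c_*\ell$.
- If $c>c_*$, the quantity $B_c(y)+\sqrt{2\ell Q_c}+10c\ell$ is at least its value at $c_*$, because $X_c$ is nondecreasing in $c$.

So every term in the minimum (2) is at least $nF(y)$, and the sample is not bad. $\square$

## B Accuracy of Aegis

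**Lemma 4.** *Fix two values of $b$ in $[0,1]$. With probability greater than $1-\delta$, inequality (6) holds for both values and for every attack with $k$ insertions.*

*Proof.* Put $s=\ell/n$ and $t=(\ell+k)/n$. By subadditivity and (1),
$$\omega_1(t)\le\omega_2(s)+\omega_1(k/n). \tag{14}$$
If $t\ge1$, then $\omega_1(t)=1$ and $r\ge74$. In this case (5) is trivial. To keep (6) valid as well, read $U$ in (6) as $\min\{U,n\}$ when $t\ge1$, which makes its left side at most 1. For the rest of the proof, $t<1$ and $U$ is as in (2).

**Choice of cap.** Let $c$ be the least element of $\mathcal C$ with $P_b(\overline W>c)\le t$, and put $v_c=\mathbf E_bX_c^2$. We claim that
$$p_c\le\omega_1(t),\qquad ct\le2\omega_1(t),\qquad \sqrt{sv_c}\le\omega_2(s)+cs. \tag{15}$$

For the first inequality, take $f=\mathbf 1\{\overline W>c\}$.

For the second, take $f\equiv t$ if $c=1$. If $c\ge2$, then $\beta=P_b(\overline W>c/2)>t$. The function $f=(t/\beta)\mathbf 1\{\overline W>c/2\}$ is feasible, and Lemma 2 gives $\mathbf E_ef=tp_{c/2}/\beta\ge ct/2$.

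The third is immediate if $v_c\le c^2s$. Otherwise $f=X_c\sqrt{s/v_c}$ takes values in $[0,1]$, with $\mathbf E_bf^2=s$ and $\mathbf E_ef=\sqrt{sv_c}$.

**Genuine trajectories.** Bernstein's inequality [22, Theorem 2.10] states that, for $n$ independent copies of $\xi\in[0,a]$, with probability at least $1-e^{-\ell}$,
$$\sum\xi\le n\mathbf E\xi+\sqrt{2n\ell\,\mathbf E\xi^2}+a\ell/3 .$$
Apply it to $X_c(b-G)_+$ for both values of $b$, to $X_c^2$, and to $Y_c$. We use
$$\mathbf E_b[X_c(b-G)_+]\le\int_0^bF,\qquad \mathbf E_bX_c^4\le c^2v_c,\qquad \mathbf E_bY_c^2\le cp_c .$$
Except with probability $4e^{-\ell}<\delta$, the sums over $D$ satisfy
$$\begin{aligned}
\int_0^bB_c(y)\,dy&\le n\int_0^bF+\sqrt{2n\ell v_c}+c\ell/3,\\
Q_c&\le nv_c+c\sqrt{2n\ell v_c}+c^2\ell/3\le\big(\sqrt{nv_c}+c\sqrt{\ell/2}\big)^2,\\
T_c&\le np_c+\sqrt{2n\ell cp_c}+c\ell/3\le\tfrac32np_c+\tfrac43c\ell .
\end{aligned}$$
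The middle line gives $\sqrt{2\ell Q_c}\le\sqrt{2n\ell v_c}+c\ell$.

**Inserted trajectories.** Any $k$ insertions increase each of $B_c(y)$ and $T_c$ by at most $ck$. They increase $\sqrt{2\ell Q_c}$ by at most $c\sqrt{2\ell k}\le c(\ell/2+k)$.

Using this cap in (2), together with $b\le1$ and (15), we obtain
$$\begin{aligned}
\frac1n\int_0^bU(y;D')\,dy-\int_0^bF
&\le2\sqrt2\,\sqrt{sv_c}+15p_c+\tfrac{151}6\,cs+12\,\frac{ck}n\\
&\le3\,\omega_2(s)+15p_c+28\,ct\\
&\le3\,\omega_2(s)+71\,\omega_1(t),
\end{aligned}$$
where we used $2\sqrt2+151/6<28$. By (14), the last expression is at most $r$. $\square$
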